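# Polynomial Lower Bounds for Deterministic Monotone Line Searches in Dimension Six

Claude

*Autonomous unpublished manuscript*

We ask how much the choice of $\lambda_n$ can speed up the gradient method
$$(\star)\qquad x_{n+1}=x_n-\lambda_n\nabla\phi(x_n)$$
on convex functions with Lipschitz gradient, when the dimension is fixed. The steplength $\lambda_n\ge0$ may be any deterministic function of the behaviour of $\phi$ near the current and past search lines. This covers curvature-dependent steplengths and line searches with an unlimited number of trial points.

We obtain the following worst-case bounds in every dimension $d\ge6$. If the rule never increases the gradient norm, its error after $N$ steps is at least of order $1/N$, so the constant steplength is optimal in this class up to a constant factor. If the rule never increases $\phi$, the error is at least of order $1/N^2$. If it only stays in the initial sublevel set, the error is at least of order $1/N^3$. For each rule of the first two kinds, there is a strictly convex function of class $\mathcal C^2$ on which the gradient norm decays no faster than a power of $n$.

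Keywords: Unconstrained convex optimization, gradient method, line search, curvature-dependent steplength, lower complexity bounds

2020 Mathematics Subject Classification: 90C25, 90C60, 65K05

## 1. Introduction

Let $H$ be a real Hilbert space with scalar product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$, the case of main interest being $H=\mathbb R^6$. For a smooth convex function $\phi:H\to\mathbb R$, we consider the iteration
$$x_{n+1}=x_n-\lambda_n\nabla\phi(x_n).\tag{1}$$
Baji and Cabot [4] studied the steplength
$$\lambda_n=\frac{h\,|\nabla\phi(x_n)|^2}{\langle\nabla^2\phi(x_n)\nabla\phi(x_n),\nabla\phi(x_n)\rangle}.\tag{2}$$
It discretizes a dynamical system of Alvarez and Cabot [3], along which the gradient norm decreases exactly like $e^{-t}$, whatever the function. Suppose that the Hessian lies between $m|x-\bar x|^qI$ and $M|x-\bar x|^qI$, where $\bar x$ is the minimizer. Then [4, Theorem 4.2] gives $|\nabla\phi(x_{n+1})|\le r|\nabla\phi(x_n)|$ with $r<1$, for small $h$.

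The continuous system needs no such comparison between the eigenvalues of the Hessian. One is thus led to ask whether a better steplength, with more curvature information or a more elaborate line search, gives a monotone method that converges linearly on all smooth convex functions.

When the dimension may grow with the number of steps, the lower bounds of Nemirovsky and Yudin [13] exclude a uniform linear rate. In a fixed dimension $d$, several facts suggest a positive answer. Cutting-plane methods converge linearly at a rate that depends only on $d$, see [13]. On a quadratic, the inverse eigenvalues of the Hessian, used in increasing order, decrease both $\phi$ and $|\nabla\phi|$ and reach the minimizer in $d$ steps. Davis, Drusvyatskiy and Jiang [8] proved that adaptive steplengths give local nearly linear convergence on smooth functions with fourth-order growth, with no monotonicity requirement; see also [7].

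We show that the answer is negative as soon as $d\ge6$, for all deterministic rules that examine $\phi$ near the search lines. Among the rules that do not increase the gradient norm, none has a better worst-case order than the constant steplength. This holds for convex functions, for strongly convex functions and for functions with growth of any order $p>2$, see Theorem 4.2. Descent rules cannot do better than $1/N^2$, or than the factor $1-O(\kappa^{-1/2})$ per step for condition number $\kappa$, see Theorem 4.4. For both kinds of rules, linear convergence fails on a single function with any prescribed finite number of continuous derivatives, see Corollary 4.5.

The Barzilai-Borwein steplength [5] is usually combined with a nonmonotone line search [11, 15, 16], which keeps the iterates in the initial sublevel set. This weak safeguard already forces a polynomial complexity. More precisely, a rule can avoid it only by letting the error grow by a polynomially large factor, see Theorem 5.1.

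The published lower bounds for (1) that we know are of a different nature. Those for the exact line search [1, 9] concern one rule and are attained on quadratics. The planar examples of Bolte and Pauwels [6] also concern particular methods. Jeong and Hong [12] proved that the silver rate of Altschuler and Parrilo [2] is optimal among deterministic schedules fixed in advance, with no bound on the dimension. That rate can be beaten by adaptive rules, as shown by Divilkovskiy [10].

Our examples are narrow valleys whose floor keeps moving sideways. Each new displacement is orthogonal to everything the method can reach beforehand. This is the resisting oracle idea of [13], which normally uses one new dimension per step. The new point is that the dimensions can be reused. A search line starting off the floor soon leaves the valley, so it reveals only the next three displacements, while the old displacements act only through the current position. Five transversal dimensions therefore suffice for an infinite run.

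## 2. Basic assumptions

We assume throughout that $\dim H\ge6$. We write $H=Y\times\mathbb R$ and $x=(y,z)$, and we start from $x_0=(0,1)$. Let $\mathcal F$ be the class of functions satisfying
$$\begin{cases}\phi:H\to\mathbb R\text{ is strictly convex and differentiable,}\\ \nabla\phi\text{ is 1-Lipschitz, and }\min\phi=\phi(0)=0.\end{cases}$$
Let $\mathcal F_\kappa$ consist of the members of $\mathcal F$ that are strongly convex with modulus $1/\kappa$. Other Lipschitz constants and initial distances are obtained by scaling.

**Definition 2.1.** A *rule* assigns to each $\phi\in\mathcal F$ a sequence $(\lambda_n)$ of nonnegative numbers. It thereby defines the iterates (1) and the search lines $D_n=x_n+\mathbb R\nabla\phi(x_n)$. We require the following property for every $n$.

$(\mathcal L)$ If $\tilde\phi\in\mathcal F$ coincides with $\phi$ on an open set containing $D_0\cup\dots\cup D_n$, then the rule assigns the same $\lambda_0,\dots,\lambda_n$ to $\tilde\phi$ and to $\phi$.

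**Remark 2.2.** A rule may use the values and all existing derivatives of $\phi$ at all points of the current and past lines. It may also use the minimizer, the minimal value and the Lipschitz bound, since these are common to the whole class. The definition covers (2), its finite difference variants in [4], and the Barzilai-Borwein and Polyak steplengths. It also covers every deterministic exact, Armijo, Wolfe or nonmonotone line search. When a formula is undefined, we set $\lambda_n=0$.

We record the classical performance of the constant steplength, for comparison.

**Lemma 2.3.** *Let $\phi\in\mathcal F$ and $\lambda_n=1$. Then $|\nabla\phi(x_n)|$ is nonincreasing and $\phi(x_n)=O(1/n)$, uniformly in $\phi$. If $\phi\in\mathcal F_\kappa$, then $|x_n|\le(1-1/\kappa)^n$. If $\phi(x)\ge a|x|^p$ on the unit ball, with $a>0$ and $p>2$, then $\phi(x_n)=O(n^{-p/(p-2)})$.*

*Proof.* The map $I-\nabla\phi$ is nonexpansive, and it is $(1-1/\kappa)$-Lipschitz if $\phi\in\mathcal F_\kappa$. This gives the monotonicity of $|\nabla\phi(x_n)|=|x_{n+1}-x_n|$, the bound $|x_n|\le1$ and the linear rate. We also have $\phi(x_{n+1})\le\phi(x_n)-\frac12|\nabla\phi(x_n)|^2$ and $\phi(x_n)\le|\nabla\phi(x_n)||x_n|$. Hence $e_n=\phi(x_n)$ satisfies $e_{n+1}\le e_n(1-a'e_n^s)$ for some $a'>0$. One can take $s=1$ and $a'=1/2$ in general, and $s=1-2/p$ under the growth condition. Such a recursion implies $e_n=O(n^{-1/s})$, see [14, Chapter 2, Lemma 6]. $\square$

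## 3. A valley with a moving floor

### 3.1. Construction of the functions

Fix $\mathcal C^\infty$ functions $\alpha,\chi:[0,+\infty[\,\to[0,1]$, with $\alpha$ nondecreasing, such that
$$\alpha=0\text{ on }[0,1],\quad\alpha=1\text{ on }[1.05,+\infty[,\qquad\chi=1\text{ on }[0,1.05],\quad\chi=0\text{ on }[1.1,+\infty[.$$
For $u\in Y$, set
$$P(u)=\int_{|u|}^{+\infty}(1-\alpha(r))\,r\,dr,\qquad X(u)=\chi(|u|)\,u.$$
These maps are smooth and vanish for $|u|\ge1.1$. Their derivatives are bounded independently of the dimension. Fix an absolute constant $K\ge10+\sup|\chi'|$ such that the Hessian of $u\mapsto\langle c,X(u)\rangle$ has norm at most $K-1$ whenever $|c|\le1$.

Fix also a $\mathcal C^\infty$ function $\omega:\mathbb R\to[0,\pi/2]$, equal to $0$ on $]-\infty,-0.01]$ and to $\pi/2$ on $[0,+\infty[$. For integers $j\ge0$, let
$$b_j(t)=\sin\omega\big(t-\tfrac j2\big)\,\cos\omega\big(t-\tfrac{j+1}2\big),\qquad I_j=\big]\tfrac j2-0.01,\ \tfrac{j+1}2\big[.$$
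The function $b_j$ vanishes outside $I_j$, only consecutive intervals overlap, and $\sum_jb_j^2=1$ on $[0,+\infty[$.

A sequence $v=(v_j)_{j\ge0}$ of unit vectors of $Y$ is *admissible* if $v_j\perp v_{j+1}$ for every $j$. It defines the curve
$$c(t)=\sum_{j\ge0}b_j(t)\,v_j.$$
We have $|c|\le1$, with equality for $t\ge0$. Each derivative of $c$ is bounded independently of $v$.

Let $\varepsilon_0,\delta\in\,]0,1]$ be small parameters. We use two choices of the functions $\varepsilon,\mu,\rho,\theta$ of the variable $z$.

*Type I.* Let $p\ge2$, $\nu\in\{0,1\}$ and $\beta=(p-2)/(1+\nu)$. Fix a smooth nondecreasing function $\zeta$ on $]0,+\infty[$, with $\zeta(z)=z$ for $z\le1$ and $\zeta(z)=2$ for $z\ge3$. For $z>0$, set
$$\varepsilon=\varepsilon_0\,\zeta(z)^\beta,\qquad\mu=\varepsilon^\nu,\qquad\rho=\delta\,\varepsilon^{3/2}z,\qquad\theta=1.$$

*Type II.* Let $p=2$ and $\beta=0$. For $z\in\mathbb R$, set $\varepsilon=\varepsilon_0$ and $\rho=\delta\varepsilon_0^{3/2}$, and let $\mu\in\,]0,1]$ be any constant. Let $\theta:\mathbb R\to[0,1]$ be a fixed smooth function, equal to $0$ for $z\le1/8$ and to $1$ for $z\ge1/4$.

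We always assume $\varepsilon_0\le2^{-\beta}$, so that $\varepsilon\le1$ and $\mu\le1$. In both cases, put
$$t(z)=\int_z^1\frac{ds}{s\,\varepsilon(s)}\quad(z>0),\qquad\psi(z)=\int_0^{|z|}\mu(s)\,\varepsilon(s)\,s\,ds.$$
The map $t$ is a decreasing bijection from $]0,+\infty[$ onto $\mathbb R$. It acts as a clock that advances when the iterates go down the valley. Finally, define
$$f_v(y,z)=\frac K2|y|^2+\psi(z)+E(y,z),$$
where
$$E(y,z)=\rho^2\Big[(K-\mu)P(u)-\mu\,\theta\,\big\langle c(t(z)),X(u)\big\rangle\Big],\qquad u=\frac y\rho.\tag{3}$$
For type I, formula (3) applies when $z>0$, and we set $E=0$ when $z\le0$. For type II it applies everywhere, the term containing $\theta$ being zero for $z\le1/8$.

From now on, $C$ denotes positive constants that depend only on $p$. In particular, they do not depend on $\varepsilon_0$, on $v$, on the dimension, or on the constant $\mu$ of type II.

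**Lemma 3.1.** *There exist $\delta$ and $L$, depending only on $p$, such that the following holds for every admissible $v$.*

(i) *Wherever (3) applies,*
$$|E|\le C\rho^2,\qquad|\nabla_yE|\le C\rho,\qquad|\partial_zE|\le C\mu\varepsilon^2|z|.\tag{4}$$

(ii) *The function $\phi_v=(f_v-f_v(0))/L$ belongs to $\mathcal F$. If $p=2$, it belongs to $\mathcal F_\kappa$ with $\kappa=2L/(\mu\varepsilon_0)$.*

(iii) *For type II, $f_v$ is of class $\mathcal C^\infty$. For type I, it is of class $\mathcal C^2$ away from the origin, $f_v(0)=0$, and*
$$f_v(y,z)\ge\frac K2|y|^2+\frac{\varepsilon_0^{1+\nu}}{2p}|z|^p\qquad\text{for }|z|\le1.\tag{5}$$

*Proof.* Until $\delta$ is chosen, the constants are also independent of $\delta$. The first two bounds in (4) follow directly from (3), as does the bound $\|\nabla_y^2f_v\|\le C$.

Since $\nabla P(u)=(\alpha(|u|)-1)u$ and $\alpha'\ge0$, we have
$$\nabla_y^2f_v\succeq\mu I+(K-\mu)\,\alpha(|u|)\,I-\mu\theta\,\nabla_u^2\langle c,X(u)\rangle.$$
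The last term vanishes for $|u|<1.05$, and $\alpha=1$ elsewhere. By the choice of $K$,
$$\nabla_y^2f_v\succeq\mu I.\tag{6}$$

We next check that, for $z>0$,
$$|\partial_zE|\le\frac{C\mu\rho^2}{\varepsilon z},\qquad|\partial_z\nabla_yE|\le\frac{C\mu\rho}{\varepsilon z},\qquad|\partial_z^2E|\le\frac{C\mu\rho^2}{(\varepsilon z)^2}.\tag{7}$$
For $i=1,2$, the $i$-th derivatives of $\rho$ and $\mu$ are bounded by $C\rho/z^i$ and $C\mu/z^i$. On the support of $E$, the $i$-th derivative of $u=y/\rho$ with respect to $z$ is bounded by $C/z^i$. That of $\theta(z)c(t(z))$ is bounded by $C/(\varepsilon z)^i$. A derivative with respect to $y$ contributes a factor $1/\rho$. This proves (7) for the terms of (3) that contain the factor $\mu$.

The remaining term is $K\rho^2P(u)$. For type II, it does not depend on $z$. For type I, its three derivatives are bounded by $C\rho^2/z$, $C\rho/z$ and $C\rho^2/z^2$. These bounds imply (7), because $\varepsilon\le\mu$.

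Wherever $E$ depends on $z$, we have $\rho\le8\delta\varepsilon^{3/2}z$. Hence (7) gives
$$|\partial_zE|\le C\delta^2\mu\varepsilon^2|z|,\qquad|\partial_z\nabla_yE|\le C\delta\mu\sqrt\varepsilon,\qquad|\partial_z^2E|\le C\delta^2\mu\varepsilon.$$
This completes (i). Moreover $\mu\varepsilon\le\psi''\le C$, because $\mu\varepsilon$ is nondecreasing and $z(\mu\varepsilon)'$ is bounded. Together with (6), this shows that the Hessian form of $f_v$ in a direction $(y',z')$ is at least
$$\mu|y'|^2-2C\delta\mu\sqrt\varepsilon\,|y'||z'|+(1-C\delta^2)\mu\varepsilon z'^2\ \ge\ \tfrac12\big(\mu|y'|^2+\mu\varepsilon z'^2\big)$$
for small $\delta$. The Hessian is also bounded above by a constant $L\ge K$. Since $\nabla f_v(0)=0$ for type II, that case is settled.

For type I, $E$ is supported in the closure of $\{z>0,\ |y|\le1.1\rho(z)\}$, which meets the hyperplane $z=0$ only at the origin. By (4), $E=O(|x|^2)$ and $\nabla E=O(|x|)$. Thus $f_v$ is of class $\mathcal C^1$, it is of class $\mathcal C^2$ away from the origin, and $\nabla f_v(0)=0$. For $z\le0$, it equals the strictly convex function $\frac K2|y|^2+\psi(z)$. Integrating the Hessian bounds along segments gives (ii).

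Finally, $\psi(z)=\varepsilon_0^{1+\nu}|z|^p/p$ for $|z|\le1$. For $0<z\le1$, we have $|E|\le C\delta^2\varepsilon^3z^2\le C\delta^2\psi(z)$. This yields (5) for small $\delta$. $\square$

The numbers $\delta$ and $L$ are now fixed, and the constants $C$ may depend on them.

### 3.2. Analysis of one gradient step

Let $z_*=0$ for type I and $z_*=1/4$ for type II. We say that $x=(y,z)$ is *in range* if $z_*<z\le1$. At such a point, $\theta=1$ and $c=c(t(z))$ is a unit vector. Differentiating (3), we find
$$\nabla_yf_v(x)=-\mu\rho\,w,\qquad w=\chi(|u|)\,c-\sigma u,\tag{8}$$
where
$$\sigma=1+\frac{K-\mu}\mu\,\alpha(|u|)-\chi'(|u|)\frac{\langle c,u\rangle}{|u|}.$$
Observe that $\sigma=1$ if $|u|\le1$, and that $\sigma\ge10$ if $|u|\ge1.05$.

By (4), we can write $\partial_zf_v(x)=\gamma\mu\varepsilon z$ with $|\gamma-1|\le C\varepsilon_0$. We parametrize the search line by
$$x(\ell)=x-\frac\ell\mu\nabla f_v(x)=\big(y(\ell),z(\ell)\big),\qquad y(\ell)=\rho\,(u+\ell w),\quad z(\ell)=z\,(1-\gamma\varepsilon\ell).\tag{9}$$

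There is $\bar\varepsilon\in\,]0,2^{-\beta}]$, depending only on $p$, such that for $\varepsilon_0\le\bar\varepsilon$ we have $|\gamma-1|\le0.01$ and
$$t(z(\ell))-t(z)\ge0.99\,\ell\qquad\text{if }\ell\ge0\text{ and }z(\ell)>0,\tag{10}$$
$$z(\ell)>0\ \text{ and }\ t(z(\ell))-t(z)\le1.45\qquad\text{if }\ell\le1.4,\tag{11}$$
$$\rho(z)\le1.01\,\rho(z')\qquad\text{if }0\le t(z)\le t(z')\le t(z)+1.\tag{12}$$
Indeed, (10) holds because $s\varepsilon(s)$ is increasing. Property (11) is clear for $\ell<0$. For $0\le\ell\le1.4$, we have $z(\ell)\ge(1-2\varepsilon_0)z$, whence $t(z(\ell))-t(z)\le\gamma\ell(1-2\varepsilon_0)^{-1-\beta}$. In (12) we have $z/z'\le e^{\varepsilon_0}$, and $\rho$ is a multiple of a fixed power of $z$ on $]0,1]$. We assume $\varepsilon_0\le\bar\varepsilon$ in the sequel.

The floor of the valley is the curve $u=c$, on which $w=0$. Let $\Pi u=u/\max(1,|u|)$ denote the projection onto the unit ball of $Y$. We say that a point in range is *off the floor* if
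$$|\langle\Pi u,c\rangle|\le\tfrac35.$$
The search line through such a point leaves the valley quickly.

**Lemma 3.2.** *If $x$ is off the floor, then*
$$|w|\ge\tfrac25\max(1,|u|),\tag{13}$$
*and $|u+\ell w|>1.1$ for every $\ell\ge1.4$.*

*Proof.* Let $\ell\ge1.4$. If $|u|\le1$, then $w=c-u$. Hence $\langle w,c\rangle\ge2/5$ and $\langle u+\ell w,c\rangle\ge\ell-\frac35(\ell-1)\ge1.16$.

If $1<|u|\le1.05$, then $\chi=1$ and the component of $c$ orthogonal to $u$ has norm at least $4/5$. Hence $|w|\ge4/5$ and $|u+\ell w|\ge4\ell/5\ge1.12$.

If $|u|>1.05$, then $|w|\ge10|u|-1\ge9|u|$ and $|u+\ell w|\ge(9\ell-1)|u|$. $\square$

The next lemma shows that a component in a new direction takes time to build up. The projection $\Pi$ makes the estimate uniform even where $\sigma$ is very large.

**Lemma 3.3.** *Let $e\in Y$ be a unit vector, and set $\xi(y,z)=\rho(z)\,|\langle\Pi(y/\rho(z)),e\rangle|$ for $z>0$. If $x$ is in range, $0\le\ell\le2$ and $z(\ell)>0$, then*
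$$\xi(x(\ell))\le\xi(x)+\rho(z)\,\ell.$$

*Proof.* The vector $\Pi((1-\ell\sigma)u)$ equals $\Pi u$ multiplied by a number of modulus at most $1$. For $|u|\ge1$, this is because $|\Pi u|=1$. For $|u|<1$, it is because $\sigma=1$ and $|1-\ell|\le1$. Since $u+\ell w=(1-\ell\sigma)u+\ell\chi c$ and $\Pi$ is nonexpansive, we obtain
$$|\langle\Pi(u+\ell w),e\rangle|\le|\langle\Pi u,e\rangle|+\ell.$$
Multiply by $\rho(z)$. The conclusion follows, since $r\mapsto r\,|\langle\Pi(y(\ell)/r),e\rangle|$ is nondecreasing and $\rho(z(\ell))\le\rho(z)$. $\square$

### 3.3. Choice of the directions

When a rule is applied to $\phi_v$, we write $x_n=(y_n,z_n)$, and we attach the index $n$ to the quantities evaluated at $x_n$. In particular $t_n=t(z_n)$. If $x_n$ is in range, then $x_{n+1}=x_n(\ell_n)$ with $\ell_n=\mu_n\lambda_n/L\ge0$, so that $z_{n+1}\le z_n$.

**Proposition 3.4.** *For every rule, there is an admissible sequence $v$ such that the iterates produced on $\phi_v$ have the following property: whenever $x_0,\dots,x_n$ are in range, $x_n$ is off the floor.*

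*Proof.* For an integer $J\ge0$, define $\bar z_J$ by $t(\bar z_J)=J/2-0.01$, and set
$$Z_J=\{(y,z):\ 0\le z\le\bar z_J,\ |y|\le1.1\,\rho(\bar z_J)\}.$$
These closed sets decrease with $J$. If two admissible sequences agree for all indices $j<J$, the corresponding functions agree outside $Z_J$.

We construct $v$ in stages. For $x_n$ in range, put $j_n=\lfloor2t_n\rfloor$ and $J_n=j_n+4$. Put also $J_{-1}=0$. At the beginning of stage $n$, the following will hold:

- the vectors $v_j$ with $j<J_{n-1}$ have been chosen;
- the points $x_0,\dots,x_n$ and the lines $D_0,\dots,D_{n-1}$ are the same for all admissible completions of this finite sequence;
- these lines do not meet $Z_{J_{n-1}}$.

This is trivially true for $n=0$.

If $x_n$ is not in range, we complete the sequence in any admissible way and stop. Otherwise $J_n\ge J_{n-1}$. For $j=J_{n-1},\dots,J_n-1$ in turn, we choose a unit vector such that
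$$v_j\ \perp\ y_n,\ v_{j-1},\ v_{j-2},\ v_{j-3},\tag{14}$$
where negative indices are omitted. This is possible because $\dim Y\ge5$. Consider now any admissible completion.

*Step 1: the point $x_n$ is off the floor.* Let $j$ be such that $t_n\in I_j$. Then $j\in\{j_n,j_n+1\}$, so $v_j$ was chosen at some stage $m\le n$. We have $y_m\perp v_j$, and $j<J_m$ gives $t_m\ge(j-3)/2$.

Let $k$ be the first index in $\{m,\dots,n\}$ such that $t_k\in I_j$. For $m\le i<k$, we have $(j-3)/2\le t_i\le\inf I_j$. Therefore $c(t_i)$ is a linear combination of $v_{j-3}$, $v_{j-2}$ and $v_{j-1}$. By (8) and (9), $y_{i+1}$ is a linear combination of $y_i$ and $c(t_i)$. It follows from (14) that $y_k\perp v_j$.

The times $t_k,\dots,t_n$ lie in $I_j$, which has length $0.51$. By (10),
$$\sum_{i=k}^{n-1}\ell_i\le\frac{t_n-t_k}{0.99}<2.$$
We apply Lemma 3.3 with $e=v_j$ to each of these steps, starting from $\xi(x_k)=0$. Using (12), we get
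$$|\langle\Pi u_n,v_j\rangle|\le\sum_{i=k}^{n-1}\frac{\rho_i}{\rho_n}\,\ell_i\le1.03\,(t_n-\inf I_j).$$
The difference $t_n-\inf I_j$ is at most $0.51$ for $j=j_n$, and at most $0.01$ for $j=j_n+1$. Since $0\le b_j\le1$, we conclude that
$$|\langle\Pi u_n,c(t_n)\rangle|\le1.03\times0.52<\tfrac35.$$

*Step 2: the line $D_n$ does not meet $Z_{J_n}$.* If $\ell\le1.4$, then (11) gives
$$t(z_n(\ell))<\frac{j_n+1}2+1.45<\frac{J_n}2-0.01,$$
so that $z_n(\ell)>\bar z_{J_n}$. If $\ell>1.4$, then Step 1 and Lemma 3.2 give
$$|y_n(\ell)|>1.1\,\rho(z_n)\ge1.1\,\rho(\bar z_{J_n}).$$
In both cases $x_n(\ell)\notin Z_{J_n}$.

Thus all admissible completions give the same function on the open set $H\setminus Z_{J_n}$, which contains $D_0,\dots,D_n$. They give the same line $D_n$ and, by $(\mathcal L)$, the same point $x_{n+1}$. This completes stage $n$.

If the construction never stops and $(J_n)$ is unbounded, it determines $v$. If $(J_n)$ is bounded, any admissible completion has the required property. $\square$

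**Remark 3.5.** Suppose that $H$ is infinite-dimensional, and take $v$ orthonormal. Let $k$ be the first index such that $t_k\in I_j$. Since $y_0=0$, the vector $y_k$ lies in the span of $v_0,\dots,v_{j-1}$, whatever the nonnegative steplengths are. Step 1 then applies without $(\mathcal L)$. In this case, each lower bound below holds with one function for all sequences of nonnegative steplengths, including random ones.

## 4. Monotone rules

### 4.1. Rules that do not increase the gradient norm

Off the floor, a long step creates more transversal gradient than it removes along the valley.

**Lemma 4.1.** *Let $f_v$ be of type I with $\nu=0$. There is $\Lambda$, depending only on $p$, such that $\ell\le\Lambda$ whenever $x$ is off the floor and $|\nabla f_v(x(\ell))|\le|\nabla f_v(x)|$.*

*Proof.* We may assume $\ell\ge1$. Write $\nabla f_v(x)=(G,g)$ and $\nabla f_v(x(\ell))=(G^+,g^+)$. The quantities $\rho$ and $\varepsilon$ are evaluated at $z$. By (8) and (13), $|G|\ge2\rho/5$. Since $z(\ell)\le z$, estimate (4) gives
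$$|G^+-(1-K\ell)G|\le C\rho.$$
Hence $|G^+|\ge(K\ell-C)|G|$. As $K\ge10$, either $\ell$ is bounded by a constant, or $|G^+|\ge9\ell|G|$ and
$$|G^+|^2-|G|^2\ge\ell^2\rho^2=\delta^2\ell^2\varepsilon^3z^2.\tag{15}$$

On the other hand, we claim that
$$g^2-(g^+)^2\le C\ell\,\varepsilon^3z^2.\tag{16}$$
Recall that $g=\gamma\varepsilon z$. If $z(\ell)>0$, then (4) and the bound $\psi''\le(p-1)\varepsilon$ on $[0,z]$ give
$$g-g^+\le(p-1)\,\varepsilon\,(z-z(\ell))+C\varepsilon^2z\le C\ell\,\varepsilon^2z.$$
Since $g^2-(g^+)^2\le2g(g-g^+)$, this proves (16). If $z(\ell)\le0$, then $\gamma\varepsilon\ell\ge1$, and already $g^2\le C\ell\varepsilon^3z^2$.

By assumption, the left side of (15) is at most the left side of (16). Therefore $\ell\le C/\delta^2$. $\square$

We consider the condition
$$(\mathcal G_n)\qquad|\nabla\phi(x_{i+1})|\le|\nabla\phi(x_i)|\quad\text{for every }i<n.$$

**Theorem 4.2.** *Let $\dim H\ge6$. There is an absolute constant $A>0$ such that the following statements hold for every rule. In each of them, the bounds on the iterates are valid for all $n$ such that $(\mathcal G_n)$ holds.*

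(a) *For every $\kappa\ge2A$, there is $\phi\in\mathcal F_\kappa$ such that $|x_n|\ge(1-A/\kappa)^n$.*

(b) *For every $N\ge1$, there is $\phi\in\mathcal F$ such that, for $n\le N$,*
$$\phi(x_n)\ge\frac1{16AN},\qquad|\nabla\phi(x_n)|\ge\frac1{4AN}.$$

(c) *For every $p>2$, there are $a>0$, depending only on $p$, and $\phi\in\mathcal F$ such that $\phi(x)\ge a|x|^p$ on the unit ball and*
$$\phi(x_n)\ge a\,(n+1)^{-\frac p{p-2}},\qquad|\nabla\phi(x_n)|\ge a\,(n+1)^{-\frac{p-1}{p-2}}.$$

*Proof.* We use type I with $\nu=0$ and $\varepsilon_0\le\varepsilon_1:=\min(\bar\varepsilon,1/(4\Lambda))$. Let $\phi=\phi_v$ be given by Proposition 3.4, and assume $(\mathcal G_n)$.

Let $i<n$, and suppose that $x_0,\dots,x_i$ are in range. Then $x_i$ is off the floor, and Lemma 4.1 gives $\ell_i\le\Lambda$. By (9),
$$z_i\ge z_{i+1}\ge z_i\big(1-2\Lambda\varepsilon_0z_i^\beta\big)\ge z_i/2.\tag{17}$$
Hence $x_{i+1}$ is in range. By induction, (17) holds for every $i<n$.

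(a) Take $p=2$, $A=L/\varepsilon_1$ and $\varepsilon_0=2L/\kappa$. Then $\varepsilon_0\le\varepsilon_1$, and $\phi\in\mathcal F_\kappa$ by Lemma 3.1. Since $2\Lambda\varepsilon_0\le A/\kappa$, inequality (17) gives $|x_n|\ge z_n\ge(1-A/\kappa)^n$.

(b) Apply (a) with $\kappa=2AN$. Then $|x_n|\ge1/2$ for $n\le N$. Strong convexity gives $\phi(x_n)\ge1/(8\kappa)$ and $|\nabla\phi(x_n)|\ge1/(2\kappa)$.

(c) Take $\varepsilon_0=\varepsilon_1$. Since $(1-s)^{-\beta}\le1+Cs$ on $[0,1/2]$, inequality (17) implies $z_{i+1}^{-\beta}\le z_i^{-\beta}+C$. Hence
$$z_n\ge(1+Cn)^{-1/\beta},\tag{18}$$
with $\beta=p-2$. The growth condition and the bound on $\phi(x_n)$ follow from (5). The bound on the gradient follows from $\partial_zf_v(x_n)\ge0.99\,\varepsilon_0^{1+\nu}z_n^{p-1}$. $\square$

By Lemma 2.3, the constant steplength satisfies $(\mathcal G_n)$ for all $n$. It attains the order of (a), and the orders of the bounds on $\phi(x_n)$ in (b) and (c). These bounds are therefore sharp up to the values of the constants.

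### 4.2. Descent rules

We now allow each step to decrease either the value or the gradient norm:
$$(\mathcal M_n)\qquad\text{for every }i<n,\quad\phi(x_{i+1})\le\phi(x_i)\ \text{ or }\ |\nabla\phi(x_{i+1})|\le|\nabla\phi(x_i)|.$$
To bound such steps, we take $\nu=1$. This makes the inside of the valley much flatter than its walls.

**Lemma 4.3.** *Let $f_v$ be of type I with $\nu=1$. There is $\Lambda$, depending only on $p$, such that $\ell\le\Lambda$ whenever $x$ is off the floor and either $f_v(x(\ell))\le f_v(x)$ or $|\nabla f_v(x(\ell))|\le|\nabla f_v(x)|$.*

*Proof.* We may assume $\ell\ge5$. Suppose first that $f_v(x(\ell))\le f_v(x)$. Since $\psi$ is convex and $\mu=\varepsilon$,
$$\psi(z)-\psi(z(\ell))\le\psi'(z)\,(z-z(\ell))=\gamma\ell\varepsilon^3z^2\le C\ell\rho^2.$$
Together with (4), this gives $|u+\ell w|^2-|u|^2\le C\ell$. By (13), the left side is at least $|w|^2(\ell^2-5\ell)\ge\frac4{25}(\ell^2-5\ell)$. Hence $\ell\le C$.

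Suppose now that $|\nabla f_v(x(\ell))|\le|\nabla f_v(x)|$. We have $\partial_zf_v(x)=\gamma\varepsilon^2z\le C\rho$. By (4), it follows that $K|y(\ell)|\le K|y|+C\rho$. Thus $\ell|w|\le2|u|+C$, and (13) again gives $\ell\le C$. $\square$

**Theorem 4.4.** *Let $\dim H\ge6$. There is an absolute constant $A>0$ such that the following statements hold for every rule. In each of them, the bounds on the iterates are valid for all $n$ such that $(\mathcal M_n)$ holds.*

(a) *For every $\kappa\ge4A^2$, there is $\phi\in\mathcal F_\kappa$ such that $|x_n|\ge(1-A/\sqrt\kappa)^n$.*

(b) *For every $N\ge1$, there is $\phi\in\mathcal F$ such that $\phi(x_n)\ge1/(32A^2N^2)$ for $n\le N$.*

(c) *For every $p>2$, there are $a>0$, depending only on $p$, and $\phi\in\mathcal F$ such that $\phi(x)\ge a|x|^p$ on the unit ball and*
$$\phi(x_n)\ge a\,(n+1)^{-\frac{2p}{p-2}},\qquad|\nabla\phi(x_n)|\ge a\,(n+1)^{-\frac{2(p-1)}{p-2}}.$$

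*Proof.* We follow the proof of Theorem 4.2, with $\nu=1$ and with Lemma 4.3 in place of Lemma 4.1. This gives (17) for $\varepsilon_0\le\varepsilon_1=\min(\bar\varepsilon,1/(4\Lambda))$.

For (a), take $p=2$, $A=\sqrt{2L}/(2\varepsilon_1)$ and $\varepsilon_0=\sqrt{2L/\kappa}$. Then $\varepsilon_0\le\varepsilon_1$, $\phi_v\in\mathcal F_\kappa$ and $2\Lambda\varepsilon_0\le A/\sqrt\kappa$. For (b), apply (a) with $\kappa=(2AN)^2$. For (c), take $\varepsilon_0=\varepsilon_1$ and use (18), where now $\beta=(p-2)/2$. $\square$

### 4.3. Functions of higher regularity

The preceding examples need not be twice differentiable at the minimizer. The failure of linear convergence does not depend on this.

**Corollary 4.5.** *Let $\dim H\ge6$, and let $r\ge2$ be an integer. For every rule, there are a function $\phi\in\mathcal F$ of class $\mathcal C^r$ and numbers $a,s>0$ such that*
$$|\nabla\phi(x_n)|\ge a\,(n+1)^{-s}$$
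*for all $n$ such that $(\mathcal M_n)$ holds.*

*Proof.* Consider the functions $\phi_v$ used in Theorem 4.4(c) for $p=4$. They are of class $\mathcal C^\infty$ away from the origin. On $]0,1]$, the functions $\mu$, $\rho$ and $t'$ are multiples of powers of $z$. Moreover $|x|\le3z$ on the support of $E$. Hence the derivatives of $\phi_v$ of order at most $r$ are $O(|x|^{-M})$ near the origin, for some $M\ge0$ independent of $v$.

Since $\phi_v(x)\le|x|^2/2$, the derivatives of $\phi_v^k$ of order at most $r$ are $O(|x|^{2(k-r)-rM})$. Fix an integer $k$ for which this exponent exceeds $1$. Then $\phi_v^k$ is of class $\mathcal C^r$.

Let $\Gamma$ be a smooth, convex, strictly increasing function on $[0,+\infty[$. We choose it equal to a multiple of $\tau^k$ on $[0,1]$ and affine on $[2,+\infty[$. We scale it so that $\Gamma'(\tau)+2\tau\Gamma''(\tau)\le1$ for all $\tau\ge0$. Every $\varphi\in\mathcal F$ satisfies $|\nabla\varphi|^2\le2\varphi$, and therefore $\Gamma\circ\varphi\in\mathcal F$.

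The gradients of $\varphi$ and $\Gamma\circ\varphi$ are positive multiples of each other. Running the given rule on $\Gamma\circ\varphi$ thus defines a new rule acting on $\varphi$, with the same iterates and the same lines. This new rule satisfies $(\mathcal L)$. Let $\phi_v$ be the function that Theorem 4.4(c) provides for it, and set $\phi=\Gamma\circ\phi_v$.

Condition $(\mathcal M_n)$ for $\phi$ implies the same condition for $\phi_v$. Indeed, if a step increases $\phi_v$, then it increases $\phi$, so it does not increase $|\nabla\phi|=\Gamma'(\phi_v)|\nabla\phi_v|$. As $\Gamma'$ is nondecreasing, it does not increase $|\nabla\phi_v|$ either. Consequently
$$|\nabla\phi(x_n)|\ge\Gamma'\big(a(n+1)^{-4}\big)\,a(n+1)^{-3},$$
which gives the result with $s=4k-1$ and a new constant $a$. $\square$

In particular, no rule in the sense of Definition 2.1 satisfies the conclusion of [4, Theorem 4.2] for all strictly convex $\mathcal C^2$ functions on $\mathbb R^6$ that have a minimizer and a Lipschitz gradient. This is so even if the ratio of convergence may depend on the function.

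**Remark 4.6.** A monotonicity assumption is needed for the functions of type I. One long step brings $x_0$ to the hyperplane $z=0$, where $\nabla f_v=(Ky,0)$. A second step then reaches the minimizer.

## 5. Nonmonotone rules

We finally drop all comparisons between consecutive iterates. We only assume that the value, or the gradient norm, never exceeds $B$ times its initial size.

**Theorem 5.1.** *Let $\dim H\ge6$. There is an absolute constant $A>0$ such that the following holds for every $N\ge1$, every $B\ge1$ and every rule.*

(a) *Let $\kappa=ABN^3$. There is $\phi\in\mathcal F_\kappa$ of class $\mathcal C^\infty$ such that, if $\phi(x_n)\le B\phi(x_0)$ for all $n\le N$, then*
$$|x_n|\ge\frac12,\qquad\phi(x_n)\ge\frac1{8\kappa},\qquad|\nabla\phi(x_n)|\ge\frac1{2\kappa}\qquad\text{for all }n\le N.\tag{19}$$

(b) *Let $\kappa=ABN^{3/2}$. There is $\phi\in\mathcal F_\kappa$ of class $\mathcal C^\infty$ such that, if $|\nabla\phi(x_n)|\le B|\nabla\phi(x_0)|$ for all $n\le N$, then (19) holds.*

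*Proof.* We use type II, with $\mu=\varepsilon_0^2/B$ in case (a) and $\mu=\varepsilon_0^{1/2}/B$ in case (b). The parameter $\varepsilon_0\le\bar\varepsilon$ is specified below, and $v$ is given by Proposition 3.4. Recall that $\rho=\delta\varepsilon_0^{3/2}$ is constant.

In case (a), we have $f_v(x_0)-f_v(0)=\mu\varepsilon_0/2$. The assumption and (4) give
$$\frac K2|y_n|^2\le\frac{B\mu\varepsilon_0}2+C\rho^2\le C\rho^2.$$
In case (b), we have $|\nabla f_v(x_0)|\le\mu\rho+1.01\,\mu\varepsilon_0\le3\mu\varepsilon_0$. The assumption and (4) give
$$K|y_n|\le3B\mu\varepsilon_0+C\rho\le C\rho.$$
In both cases $|y_n|\le C\rho$ for all $n\le N$, where $C$ is an absolute constant.

Let $n<N$, and suppose that $x_0,\dots,x_n$ are in range. Then $x_n$ is off the floor. By (9) and (13),
$$\tfrac25\,\rho\,\ell_n\le|y_{n+1}-y_n|\le C\rho.$$
Hence $z_{n+1}\ge z_n-\Lambda\varepsilon_0$ for an absolute constant $\Lambda$. Choose
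$$\varepsilon_0=\frac1N\min\Big(\bar\varepsilon,\frac1{2\Lambda}\Big).$$
By induction, $x_n$ is in range and $z_n\ge1-n/(2N)\ge1/2$ for all $n\le N$.

The number $2L/(\mu\varepsilon_0)$ in Lemma 3.1 is at most $ABN^3$ in case (a), and at most $ABN^{3/2}$ in case (b), for a suitable absolute constant $A$. Thus $\phi_v\in\mathcal F_\kappa$, and strong convexity gives (19). $\square$

These functions satisfy the hypothesis of [4] with $q=0$. Part (a) with $B=1$ applies to the gradient method with the nonmonotone line searches of [11, 15, 16]. For general $B$, it shows that a rule which comes within distance less than $1/2$ of the minimizer in $N$ steps, on all of $\mathcal F_\kappa$ with $\kappa\ge AN^3$, must on some function let the error exceed $\kappa/(AN^3)$ times its initial value.

**Remark 5.2.** We do not know whether the exponents in Theorems 4.4 and 5.1 are sharp, and we have not treated dimensions two to five. In finite dimension, the proofs rely on Definition 2.1. They do not cover randomized rules acting on a function fixed in advance, rules that evaluate $\phi$ away from the search lines, or methods that restart from earlier iterates.
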